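\documentclass{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand\myparagraph[1]{\smallskip\noindent {\it #1.}}
\newcommand{\inprod}[2]{\langle {#1}, {#2} \rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\sech}{sech}
\def\Loss{\mathcal{L}}
\def\real{\mathbb{R}}
\def\kl{\kappa_l}
\def\ku{\kappa_u}
\def\eps{\epsilon}
\def\thetaHat{\widehat{\theta}}
\def\SHat{\widehat{S}}
\def\deltaHat{\widehat{\delta}}

\title{On the Sparsistency of Greedy Methods: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the theorem of Jalali, Johnson and Ravikumar that a forward-backward greedy algorithm recovers the support of a sparse parameter under restricted strong convexity and smoothness. We derive it from two inequalities, each obtained by bounding a sum of scalar quadratics term by term. The forward step bounds the excess loss from above, and the backward step bounds it from below. Comparing the bounds across one round keeps the active set small, and comparing them at termination shows that it is correct. The proof is self-contained, and gives a smaller error bound under weaker hypotheses. We then deduce graph recovery for Ising models.
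\end{abstract}

\section{Introduction}

The graph of a Markov random field can be learned one vertex at a time, since the neighbors of a vertex form the support of the parameter of its conditional distribution. This support can be estimated by $\ell_1$-regularized regression~\cite{RWL10}, or by adding and deleting variables greedily. Our subject is the main theorem of Jalali, Johnson and Ravikumar~\cite[Theorem~1]{JJR11}, which shows for a general loss that the greedy method is \emph{sparsistent}: it finds the support exactly.

\myparagraph{Existing analyses: Least Squares, General Losses}
The forward-backward algorithm and its analysis for least squares are due to Zhang~\cite{Zhang08}. The extension to general losses in \cite{JJR11} was adapted to multi-task regression by Jalali and Sanghavi~\cite{JS12}. Liu, Fujimaki and Ye~\cite{LFY14} compare the output with the best sparse minimizer of the loss instead of the true parameter, which allows a smaller stopping threshold, and Qian et al.~\cite{Qian19} extend this approach to groups. For sparsity $s^*$ and restricted condition number $\rho$, these last two papers assume curvature on supports of size of order $\rho^3 s^*$. So they do not contain the theorem of \cite{JJR11}, which needs only order $\rho^2s^*$ when $s^*$ is large.

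\myparagraph{The Stopping Size}
Curvature is assumed only for sparse vectors, so the main difficulty is to show that the active set stays small. In \cite{JJR11} this is done by bounding the parameter error from both sides. The upper bound holds just before a forward step and the lower bound just after it. To join them, the authors estimate how far all the coefficients move when the model is refitted, and this is the longest part of their proof. In all, the proof has seven lemmas, including two fixed point arguments, followed by a counting argument for false exclusions. The stopping size also receives a separate analysis in \cite{JS12,LFY14,Qian19}. \emph{Question:} Can one short argument give both the stopping size and the correct support?

\myparagraph{Our Contributions}
We bound the \emph{excess loss} from both sides in place of the parameter error. Refitting can only lower the loss, so an upper bound that holds before a forward step still holds after it, and the movement of the coefficients never has to be estimated. Because we keep both bounds as sums over coordinates, they also charge a definite price for each false exclusion and each false inclusion. A single inequality at termination then rules out both.

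Several ingredients are known. That the best forward gain controls the excess loss is standard in the study of forward selection~\cite{SSZ10,DK11,EKDN18}, and Lemma~\ref{LemForward} is a coordinatewise form of this fact. From \cite{Zhang08,JJR11} we take the observation that coefficients surviving a backward step are large, and the idea of examining a round with no deletion. Termination follows by pairing deletions with additions, as in \cite{Zhang08,JS12}. What we add is the way these facts are combined, which makes the rest of the earlier proof unnecessary.

\section{Review, Setup and Notation}

This section is needed only for the application in Section~\ref{SecPairwise}.

\subsection{Markov Random Fields}
An Ising model on the vertex set $V=\{1,\ldots,p\}$ is the law of a random vector $X\in\{-1,+1\}^p$ with
\[
\mathbb{P}(x)\propto\exp\Big\{\sum_{r}\theta^*_r x_r+\sum_{r<t}\theta^*_{rt}x_rx_t\Big\}.
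\]
We put $\theta^*_{tr}=\theta^*_{rt}$. The edge set $E^*$ consists of the pairs with $\theta^*_{rt}\ne0$, and $d\ge1$ denotes its maximum degree.

\subsection{Graphical Model Selection}
We wish to recover $E^*$ from $n$ independent samples of $X$. Fix a vertex $r$. Let $\Theta^*_r\in\real^p$ have entry $\theta^*_{rt}$ in position $t\ne r$ and $\theta^*_r$ in position $r$, and let $Y$ have the corresponding entries $X_rX_t$ and $X_r$. Given the other variables, the observed value of $X_r$ has probability $1/(1+e^{-2\inprod{\Theta^*_r}{Y}})$. With $y^{(1)},\ldots,y^{(n)}$ the samples of $Y$, the negative conditional log-likelihood is therefore
\begin{equation}\label{EqnLoss}
\Loss(\Theta)=\frac1n\sum_{i=1}^n\log\Big(1+e^{-2\inprod{\Theta}{y^{(i)}}}\Big).
\end{equation}

\section{Greedy Algorithm for General Losses}

Let $\Loss:\real^p\to\real$ be any differentiable loss. Let $\theta^*$ be a target parameter whose support $S^*$ has at most $s^*$ elements, where $s^*\ge1$, and let $\lambda_n\ge\|\nabla\Loss(\theta^*)\|_\infty$ be the noise level. Write $\theta^S$ for the minimizer of $\Loss$ among vectors supported in $S$, and define
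\[
\gain(\theta)=\Loss(\theta)-\min_{j,\alpha}\Loss(\theta+\alpha e_j),
\qquad
\cost_j(\theta)=\Loss(\theta-\theta_je_j)-\Loss(\theta).
\]
Note that $\Loss(\theta^S)\le\Loss(0)$, that $\nabla\Loss(\theta^S)$ vanishes on $S$, and that a positive gain at $\theta^S$ can only come from an index outside $S$.

\begin{algorithm}[t]
\caption{Forward-backward greedy selection \cite{Zhang08,JJR11}}
\label{AlgGeneral}
\begin{algorithmic}
\STATE {\bf Input}: loss $\Loss$, stopping threshold $\eps$, backward factor $\nu\in(0,1)$
\STATE $S\leftarrow\emptyset$
\WHILE{$\gain(\theta^S)>\eps$}
\STATE $\delta_{|S|+1}\leftarrow\gain(\theta^S)$
\STATE add to $S$ an index attaining this gain \hfill\textit{(Forward Step)}
\WHILE{some $j\in S$ has $\cost_j(\theta^S)\le\nu\delta_{|S|}$}
\STATE delete from $S$ an index of least cost \hfill\textit{(Backward Step)}
\ENDWHILE
\ENDWHILE
\STATE {\bf Output}: $\thetaHat=\theta^S$
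\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{AlgGeneral}, we call $S$ the \emph{active set} and one pass through the outer loop a \emph{round}. A deletion is tested against the gain recorded when the active set last grew to its current size. (The pseudocode of \cite{JJR11} has an index shift here. We use the convention of \cite{Zhang08,JS12}, which agrees with the proof in \cite{JJR11}.)

Let $0<\kl\le\ku$, $\rho=\ku/\kl$ and $\Omega=\{\theta:\Loss(\theta)\le\Loss(0)\}\cup\{\theta^*\}$. The loss satisfies restricted strong convexity $RSC(k)$ if
\[
\Loss(\theta')\ge\Loss(\theta)+\inprod{\nabla\Loss(\theta)}{\theta'-\theta}+\frac{\kl}{2}\|\theta'-\theta\|_2^2
\]
for all $\theta,\theta'\in\Omega$ with $|\supp\theta\cup\supp\theta'|\le k$. It satisfies restricted strong smoothness $RSS(k)$ if
\[
\Loss(\theta+\alpha e_j)\le\Loss(\theta)+\alpha\nabla_j\Loss(\theta)+\frac{\ku}{2}\alpha^2
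\]
for all $j$, all $\alpha\in\real$ and all $k$-sparse $\theta$. Both follow from the conditions of \cite{JJR11}, which impose these inequalities at sparse points in all $k$-sparse directions. The restriction to a sublevel set and to single coordinates, as in \cite{LFY14}, will be useful in Section~\ref{SecPairwise}.

By $RSC(k)$ at $\theta=0$, the set $\Omega$ meets each coordinate subspace of dimension at most $k$ in a compact set. Hence the minima above are attained whenever they involve at most $k$ coordinates, and $RSC(k)$ then makes $\theta^S$ unique.

\begin{theorem}[Sparsistency]\label{ThmGeneral}
Let $\nu\in(0,1)$, and let $\Loss$ satisfy $RSC(\eta s^*)$ and $RSS(\eta s^*)$. Assume that
\[
\eta\ge2+\frac{2\rho^2}{\nu},\qquad
\eps\ge\frac{8\rho}{\nu\kl}\,s^*\lambda_n^2,\qquad
\min_{j\in S^*}|\theta^*_j|>\sqrt{\frac{32\rho\,\eps}{\kl}}.
\]
Then Algorithm~\ref{AlgGeneral} stops, and its output $\thetaHat$, with support $\SHat$, has the following properties.
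\begin{itemize}
\item[(a)] {\bf Error Bound:} $\|\thetaHat-\theta^*\|_2\le\frac{2}{\kl}\sqrt{s^*}\,\lambda_n$.
\item[(b)] {\bf No False Exclusions:} $S^*-\SHat=\emptyset$.
\item[(c)] {\bf No False Inclusions:} $\SHat-S^*=\emptyset$.
\end{itemize}
\end{theorem}

\begin{proof}
We use the three lemmas of Section~\ref{SecLemmas}. By Lemma~\ref{LemSize}, the algorithm stops at an active set $S$ with $|S\cup S^*|\le\eta s^*$. At that point the gain is at most $\eps$, and every active index has cost above $\nu\deltaHat$, where $\deltaHat=\delta_{|S|}>\eps$. (If $S$ is empty, take any $\deltaHat>\eps$.) In particular, no active coefficient is zero, so $S=\SHat$.

The assumption on $\theta^*$ says that $\sqrt{2\ku\eps}<\kl|\theta^*_j|/4$ for $j\in S^*$. Thus Lemma~\ref{LemBackward} with $\delta=\deltaHat$ and Lemma~\ref{LemForward} with $\delta=\eps$ give
\begin{equation}\label{EqnSandwich}
\frac{\nu\deltaHat}{2\rho}\,|\SHat-S^*|-\frac{\nu\eps}{16\rho}
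\;\le\;\Loss(\thetaHat)-\Loss(\theta^*)
\;\le\;-\frac{\kl}{4}\sum_{j\in S^*-\SHat}|\theta^*_j|^2 .
\end{equation}
A false exclusion would put the right side below $-8\rho\eps$, whereas the left side is at least $-\nu\eps/(16\rho)$. This proves (b). A false inclusion would make the left side positive, which proves (c). Finally, $\Delta=\thetaHat-\theta^*$ is now supported in $S^*$, so \eqref{EqnSandwich} and RSC at $\theta^*$ give
\[
0\ge\Loss(\thetaHat)-\Loss(\theta^*)\ge\frac{\kl}{2}\|\Delta\|_2^2-\lambda_n\sqrt{s^*}\,\|\Delta\|_2,
\]
which proves (a).
\end{proof}

\myparagraph{Remarks}
(i) Theorem~1 of \cite{JJR11} has the same condition on $\theta^*$, and assumes
\[
\eta\ge2+4\rho^2\Big(\sqrt{(\rho^2-\rho)/s^*}+\sqrt2\Big)^2,\qquad \eps\ge\frac{8\rho\eta}{\kl}\,s^*\lambda_n^2 .
\]
It concludes (b), (c) and the larger error bound $\frac{2}{\kl}\sqrt{s^*}(\lambda_n\sqrt\eta+\sqrt{2\ku\eps})$. Its proof takes $\nu=1/2$. These assumptions force $\eta\ge2+8\rho^2\ge10$, so they imply ours for every $\nu\ge1/4$. We therefore obtain that theorem with all its constants. This holds for every $s^*$, although \cite{JJR11} checks the hypothesis of its stopping size lemma only for large $s^*$.

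(ii) The statement in \cite{JJR11} does not mention $\nu$, but the hypotheses must depend on it, as they do in \cite{JS12}. To see this, take $\Loss(\theta)=\frac12(\theta-w)^\top H(\theta-w)$ with
\[
H=\begin{pmatrix}1&0&3/5\\0&1&3/5\\3/5&3/5&1\end{pmatrix},\qquad \theta^*=(1,1,0),\qquad w=(1,1,Z),
\]
where $Z=\pm t$ with equal probability. For small $t>0$, the hypotheses of \cite{JJR11} hold with $\lambda_n=t$ and $\eps$ of order $t^2$, and index $3$ enters first. On any active set containing it, its coefficient is $6/5+Z$, $15/16+Z$ or $Z$, so its cost is at least $t^2/2$. All gains are at most $\Loss(0)\le2$. If $\nu<t^2/4$, this false index is never deleted.

\subsection{Lemmas for Theorem~\ref{ThmGeneral}}\label{SecLemmas}
The lemmas assume the hypotheses of Theorem~\ref{ThmGeneral}, and are proved in the appendix. In the first two, $S$ is any set with $|S\cup S^*|\le\eta s^*$.

\begin{lemma}[Forward Step]\label{LemForward}
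If $\gain(\theta^S)\le\delta$, then
\[
\Loss(\theta^S)-\Loss(\theta^*)\le\sum_{j\in S^*-S}\Big(\sqrt{2\ku\delta}\,|\theta^*_j|-\frac{\kl}{2}|\theta^*_j|^2\Big)\le\rho s^*\delta .
\]
\end{lemma}

\begin{lemma}[Backward Step]\label{LemBackward}
If $\delta\ge\eps$ and $\cost_j(\theta^S)\ge\nu\delta$ for all $j\in S$, then
\[
\Loss(\theta^S)-\Loss(\theta^*)\ge\frac{\nu\delta}{2\rho}\,|S-S^*|-\frac{\nu\eps}{16\rho}.
\]
\end{lemma}

\begin{lemma}[Stopping Size]\label{LemSize}
The active set never has more than $(\eta-1)s^*$ elements, and the algorithm stops.
\end{lemma}

\section{Greedy Algorithm for Pairwise Graphical Models}\label{SecPairwise}

For completeness, we give the application to Ising models, which appears as a corollary in \cite[Theorem~2]{JJR11}. Run Algorithm~\ref{AlgGeneral} on the loss \eqref{EqnLoss} at each vertex $r$, and let $\widehat{E}$ join $r$ to every $t\ne r$ in the support of the output. To make the dependence of the constants on the model explicit, fix $K\ge1$ such that, for all vertices $r$ and unit vectors $v$,
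\begin{equation}\label{EqnMoments}
\|\Theta^*_r\|_2\le K,\qquad \mathbb{E}\inprod{v}{Y}^2\ge1/K,\qquad \mathbb{E}\inprod{v}{Y}^4\le K .
\end{equation}
Every Ising model has such a $K$. The two moment bounds take the place of the covariance and sub-Gaussian constants that enter \cite{JJR11} through \cite{NRWY12}.

\begin{theorem}[Pairwise Sparsistency]\label{ThmPairwise}
There are constants $c_1,c_2,c_3>0$, depending only on $K$ and $\nu$, with the following property. Let $\eps\ge c_1d\log(p)/n$, and let every nonzero parameter exceed $c_2\sqrt{\eps}$ in absolute value. Then, with probability at least $1-10\exp(-c_3n\eps/d)$, we have:
\begin{itemize}
\item[(a)] {\bf No False Exclusions:} $E^*-\widehat{E}=\emptyset$.
\item[(b)] {\bf No False Inclusions:} $\widehat{E}-E^*=\emptyset$.
\end{itemize}
\end{theorem}

\begin{proof}
We check the hypotheses of Theorem~\ref{ThmGeneral} at a vertex $r$, with $s^*=d+1$. Below, $c>0$ depends only on $K$ and $\nu$. We take $c_2\ge K$. Since the graph has an edge, this forces $\eps<1$ and hence $n\ge c_1d\log p$.

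\myparagraph{RSC, RSS}
For a unit vector $v$,
\begin{equation}\label{EqnHessian}
v^\top\nabla^2\Loss(\Theta)\,v=\frac1n\sum_{i=1}^n\sech^2\!\big(\inprod{\Theta}{y^{(i)}}\big)\,\inprod{v}{y^{(i)}}^2 .
\end{equation}
Taking $v=e_j$ gives RSS with $\ku=1$.

For RSC we use the small-ball method~\cite{KM15}. Put $a=1/(2\sqrt K)$. By \eqref{EqnMoments} and the Paley--Zygmund inequality, $|\inprod{v}{Y}|\ge a$ with probability at least $1/(2K^3)$. By Markov's inequality, $|\inprod{\Theta^*_r}{Y}|>2K^2$ with probability at most $1/(16K^3)$. Flipping $X_r$ negates $Y$ and affects neither event. Conditioning on the other variables, we get
\begin{equation}\label{EqnSmallBall}
\mathbb{P}\big[\inprod{v}{Y}\le-a\big]\ge b:=\frac{1}{4K^3(1+e^{4K^2})}.
\end{equation}
Define
\[
R=\max\Big\{K,\frac{\log2}{ab}\Big\},\qquad T=R\Big(\frac{8K}{b}\Big)^{1/4},\qquad \kl=\frac{a^2b}{2}\sech^2T,
\]
and then $\eta=2+2\rho^2/\nu$ and $k=\min\{\lfloor\eta s^*\rfloor,p\}$.

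We use the Vapnik--Chervonenkis inequality~\cite[Theorem~12.5]{DGL96}: if a class of sets picks out at most $N$ subsets of any $n$ points, then all its empirical frequencies are within $\gamma$ of their probabilities, except with probability $8Ne^{-n\gamma^2/32}$. Halfspaces in $\real^k$ have VC dimension $k+1$, so for closed halfspaces with $k$-sparse normals we may take $N=p^k(n+1)^{k+1}$. Set $\gamma=b/8$. Since $k\le\min\{2\eta d,p\}$, the exceptional probability is at most $8e^{-cn}$ when $c_1$ is large. We work outside this event.

By \eqref{EqnSmallBall}, each $k$-sparse unit vector $v$ has $\inprod{v}{y^{(i)}}\le-a$ for at least a fraction $7b/8$ of the samples. As $\log(1+e^{-2u})\ge\max\{0,-2u\}$, this gives $\Loss(\Theta)\ge ab\|\Theta\|_2$ for $k$-sparse $\Theta$. Since $\Loss(0)=\log 2$, all $k$-sparse points of $\Omega$ have norm at most $R$.

Now let $\Theta$ be any $k$-sparse vector of norm at most $R$. The event $|\inprod{\Theta}{Y}|\ge T$ has probability at most $KR^4/T^4=b/8$. It is a union of two disjoint halfspaces, so its empirical frequency is at most $3b/8$. For a $k$-sparse unit vector $v$, at least a fraction $b/2$ of the terms in \eqref{EqnHessian} are therefore at least $a^2\sech^2T$, and \eqref{EqnHessian} is at least $\kl$. Taylor's formula along the segment from $\theta$ to $\theta'$ now gives $RSC(\eta s^*)$.

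\myparagraph{Noise Level}
Put $\lambda_n^2=\nu\kl\eps/(8\rho s^*)$. The $t$-th entry of $\nabla\Loss(\Theta^*_r)$ is an average of $n$ independent copies of $(\tanh\inprod{\Theta^*_r}{Y}-1)Y_t$. This variable lies in $[-2,2]$ and has mean zero given the variables other than $X_r$. By Hoeffding's inequality, $\|\nabla\Loss(\Theta^*_r)\|_\infty\le\lambda_n$ except with probability $2pe^{-n\lambda_n^2/8}\le2pe^{-cn\eps/d}$.

\smallskip
With $c_2=\max\{K,\sqrt{32\rho/\kl}\}$, Theorem~\ref{ThmGeneral} thus applies at all $p$ vertices, except with probability $10p^2e^{-cn\eps/d}$. Since $n\eps/d\ge c_1\log p$, the claim follows with $c_3=c/2$ once $c_1\ge4/c$.
\end{proof}

\myparagraph{Remarks}
If the nonzero parameters are at least of order $1/\sqrt d$, the choice $\eps=c_1d\log(p)/n$ is admissible once $n$ exceeds a constant times $d^2\log p$. This is the sample size in \cite{JJR11}. That paper writes the failure probability as $c'e^{-c''n}$, and our bound has this form when $\eps/d$ is held fixed. We do not claim that form for thresholds tending to zero. There the noise estimate in \cite{JJR11}, like ours, gives only an exponent of order $n\lambda_n^2$.

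\appendix

\section{Auxiliary Lemmas for Theorem~\ref{ThmGeneral}}

In both proofs we write $\theta=\theta^S$, $\Delta=\theta-\theta^*$ and $g=\nabla\Loss(\theta)$. Recall that $g$ vanishes on $S$.

\begin{proof}[Proof of Lemma~\ref{LemForward}]
RSS with $\alpha=-g_j/\ku$ shows that $g_j^2/(2\ku)\le\gain(\theta)$, so $|g_j|\le\sqrt{2\ku\delta}$ for every $j$. By RSC at $\theta$,
\[
\Loss(\theta)-\Loss(\theta^*)\le\sum_j\Big(g_j\Delta_j-\frac{\kl}{2}\Delta_j^2\Big).
\]
The terms with $j\in S$ are at most zero, and $\Delta_j=-\theta^*_j$ for $j\notin S$. This gives the first inequality. The second holds because the maximum of $\sqrt{2\ku\delta}\,t-\kl t^2/2$ over $t$ is $\rho\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LemBackward}]
For $j\in S$, RSS with $\alpha=-\theta_j$ shows that $\nu\delta\le\cost_j(\theta)\le\ku\theta_j^2/2$. By the assumption on $\eps$, it follows that $\theta_j^2\ge2\nu\delta/\ku\ge(4\lambda_n/\kl)^2$. By RSC at $\theta^*$,
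\[
\Loss(\theta)-\Loss(\theta^*)\ge\sum_{j\in S\cup S^*}\Big(\frac{\kl}{2}\Delta_j^2-\lambda_n|\Delta_j|\Big).
\]
For $j\in S-S^*$ we have $\Delta_j=\theta_j$, so the term is at least $\kl\theta_j^2/4\ge\nu\delta/(2\rho)$. Each term with $j\in S^*$ is at least $-\lambda_n^2/(2\kl)$, the minimum of the quadratic, and $s^*\lambda_n^2/(2\kl)\le\nu\eps/(16\rho)$.
\end{proof}

\section{Lemma on the Stopping Size}

\begin{proof}[Proof of Lemma~\ref{LemSize}]
We show by induction that $|S|\le(\eta-1)s^*-1$ at every test of the outer loop. This holds for $S=\emptyset$. Consider a round that starts from such a set $S$, has gain $\delta>\eps$, and adds one index to form $S^+$. Then $|S^+|\le(\eta-1)s^*$, so Lemmas~\ref{LemForward} and~\ref{LemBackward} are available for both $S$ and $S^+$.

If the round deletes an index, it ends with at most $|S|$ elements. Otherwise it ends at $S^+$, where every cost exceeds $\nu\delta$. Lemma~\ref{LemBackward} for $S^+$ and Lemma~\ref{LemForward} for $S$ then give
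\[
\frac{\nu\delta}{2\rho}\Big(|S^+-S^*|-\frac18\Big)
\le\Loss(\theta^{S^+})-\Loss(\theta^*)
\le\Loss(\theta^{S})-\delta-\Loss(\theta^*)
\le(\rho s^*-1)\,\delta .
\]
Cancelling $\delta$ and using $2\rho/\nu\ge2$, we get $|S^+-S^*|\le2\rho^2s^*/\nu-1\le(\eta-2)s^*-1$. Hence $|S^+|\le(\eta-1)s^*-1$, which completes the induction.

For termination, consider $\Phi=\Loss(\theta^S)+\nu(\delta_1+\cdots+\delta_{|S|})$. A deletion does not increase $\Phi$, and an addition with gain $\delta$ lowers it by at least $(1-\nu)\delta$. There are finitely many active sets, so $\Phi$ is bounded below and the positive gains are bounded away from zero. Hence there are finitely many additions, and at most as many deletions.
\end{proof}

\end{document}
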